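\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}{Assumption}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Swap}{\operatorname{Swap}}
\newcommand{\Track}{\operatorname{Track}}
\newcommand{\DReg}{\operatorname{D-R}}
\newcommand{\SAReg}{\operatorname{SA-R}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Id}{\mathrm{Id}}

\title{Reconciling Swap Regret with Dynamic and Adaptive Regret\\ in Large Action Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Swap regret can be made sublinear even when the number of actions $N$ far exceeds the number of rounds $T$. The multi-scale algorithms that achieve this give up the classical guarantees of online learning: even their static regret is $T^{1-o(1)}$. We determine how much of those guarantees can be kept. For any time scale $B$, we construct algorithms that, on every interval $I$ of length at least $B$, have swap regret $O(|I|\log\log(NT)/\log B)$ and dynamic regret $O(\sqrt{|I|(1+P)\log(NT)})$ against all comparators whose path-length $P$ satisfies $1+P\le |I|/B$. One of them also has the corresponding bounds for internal regret and sparse swap regret. The choice $B=T^{0.01}$ retains the order of the best known swap regret. We further prove that the dependence on $B$ is \emph{tight} when $T\le N^{0.9}$. In particular, \emph{every} strongly adaptive algorithm has linear swap regret in this regime, once $T$ exceeds a power of $\log N$.
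\end{abstract}

\section{Introduction}
Prediction with expert advice is a basic model of repeated decision making and of learning in games \citep{CL06}. In round $t=1,\ldots,T$, a learner picks a distribution $p_t$ from the simplex $\Delta_N$ over $N$ actions. An adversary, who may see $p_t$, reveals a loss vector $\ell_t\in[0,1]^N$, and the learner pays $\ip{\ell_t}{p_t}$. The classical performance measure is the \emph{static} or \emph{external} regret
\[
\sum_{t=1}^T\ip{\ell_t}{p_t}-\min_{i\in[N]}\sum_{t=1}^T\ell_t(i),
\]
whose minimax order is $\sqrt{T\log N}$. A single fixed action is a weak benchmark, and it has been strengthened in two directions.

The first direction lets the benchmark depend on the learner's own choices. We identify a map $\phi:[N]\to[N]$ with the matrix that sends the basis vector $e_i$ to $e_{\phi(i)}$. For an interval $I\subseteq[T]$, define
\begin{equation}\label{eqn:swap}
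R_I(\phi)=\sum_{t\in I}\ip{\ell_t}{p_t-\phi p_t},\qquad \Swap_I=\max_{\phi}R_I(\phi).
\end{equation}
We drop the subscript when $I=[T]$. The quantity $\Swap$ is the \emph{swap regret} \citep{BM07}, which governs convergence to correlated equilibria. For a long time, all bounds on it were vacuous for $T\le N$. \citet{DDFG24} and \citet{PR24} removed this barrier by attaining $O(T\log\log(NT)/\log T)$.

The second direction lets the benchmark depend on time. For $I=[t_1,t_2]$ and comparators $u_t\in\Delta_N$, the \emph{dynamic regret} and the \emph{path-length} are
\begin{equation}\label{eqn:dynamic}
\DReg_I(u)=\sum_{t\in I}\ip{\ell_t}{p_t-u_t},\qquad P_I(u)=\sum_{t=t_1}^{t_2-1}\|u_{t+1}-u_t\|_1 .
\end{equation}
The \emph{strongly adaptive regret} $\SAReg(T,\tau)$ is the largest static regret over an interval of length $\tau$ \citep{DGS15}. A bound of $O(\sqrt{|I|(1+P_I(u))\log(NT)})$ for all $I$ and $u$ controls both measures, and it depends only logarithmically on $N$.

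Each direction is thus feasible with very many actions, and one would like a single learner that is good in both. To our knowledge, even the weakest form of this question has been open: for $T\ll N$, no algorithm was known to have $o(T)$ swap regret together with $O(\sqrt{T\log N})$ static regret. Placing an off-the-shelf expert-tracking layer above two algorithms does not suffice. Such a layer controls the total loss, whereas the benchmark in (\ref{eqn:swap}) changes with the learner's play.

In this paper, we settle the question up to constant factors. The answer is a trade-off governed by the shortest time scale $B$ on which the learner has to adapt. Our two methods have the above dynamic regret whenever $1+P_I(u)\le|I|/B$, and their swap regret is $O(|I|\log\log(NT)/\log B)$ whenever $|I|\ge B$. The second method also has $O(\sqrt{c|I|\log(NT)})$ regret against all maps that change at most $c$ actions, for $1\le c\le |I|/B$. A matching lower bound shows that, for $(\ln N)^6\le B\le T\le N^{0.9}$, the best swap regret compatible with either of the two square-root guarantees is
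\[
\Theta\left(\frac{T\log\log N}{\log B}\right).
\]
Our starting point is the warm-start idea of \citet{ZLY20}. In a multi-scale algorithm, all experts of one scale are joined into a single run with a constant step size, and this run has a dynamic regret bound. We observe that such a run also has a short path. Any relabeling of its trajectory is therefore a valid comparator for the next faster run. This turns dynamic regret into swap regret, and it works even when the relabeling changes slowly with time. The latter property allows us to add a slow tracking layer on top.

\section{Related Work}
We review the two lines of research and then discuss how they interact.

\subsection{Swap Regret}
Internal regret restricts (\ref{eqn:swap}) to maps that change one action, and can be kept at $O(\sqrt{T\log N})$ \citep{SL05}. \citet{BM07} obtain $O(\sqrt{NT\log N})$ swap regret. Both algorithms play a fixed point of an averaged transformation, a scheme formulated in general by \citet{GGM08}. To interpolate between these notions, let
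\[
c(\phi)=1+\min_{\psi}\big|\{i:\phi(i)\ne\psi(i)\}\big|,
\]
where $\psi$ ranges over the identity and the $N$ constant maps. Up to an additive one, this is the complexity measure of \citet{LSZ25}, who obtain $R(\phi)=\widetilde O(\sqrt{c(\phi)T})$ for all $\phi$ at once when $T\ge N$. \citet{HLLZ25} sharpen this to $O(\sqrt{c(\phi)T\log N})$ for all $T$. These bounds say nothing about swap regret when $T\le N$.

That regime is handled by TreeSwap \citep{DDFG24} and the closely related algorithm of \citet{PR24}. For $T=M^d$, TreeSwap averages $d$ lazy learners. Each is updated $M$ times and then restarted, on its own time scale, and a sum that telescopes over the scales bounds the swap regret by $O(T/d+T\sqrt{\log N/M})$. Both papers also prove lower bounds of the form $T/\operatorname{polylog}T$ for large $N$. The technique has been extended to calibration \citep{FGMS25} and combinatorial bandits \citep{KPMP26}.

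The slowest learner of TreeSwap has weight $1/d$ and does not move during the first $T/M$ rounds. Hence the static regret is $\Omega(T^{1-1/d}/d)$ on a suitable constant loss sequence. This is $T^{1-o(1)}$ whenever the swap regret bound is $o(T)$. \citet{LSZ25} describe the multi-scale results as orthogonal to the regime of their interpolation.

\subsection{Dynamic Regret and Adaptive Regret}
\citet{HW98} introduce fixed share to track a switching action, and \citet{CGLS12} analyze it in terms of the variation of the comparator. For convex losses, path-length bounds go back to \citet{Zin03}, and the optimal rate is due to \citet{ZLZ18}. Regret over all intervals is studied by \citet{HS09} and \citet{DGS15}. The bound $\SAReg(T,\tau)=O(\sqrt{\tau\log(NT)})$ follows from \citet{LS15} or \citet{JOWW17}.

\citet{ZLY20} control both measures in online convex optimization. Their first algorithm partitions time into dyadic intervals at every scale and starts each expert from the last iterate of its predecessor, so that the potential terms of consecutive intervals cancel. Their second algorithm assigns the two measures to separate layers and bounds the dynamic regret on every interval; see also \citet{Cut20}. We borrow both the persistent run at each scale and the separation into layers. Swap regret is not considered in those papers.

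\subsection{The Relationship between Swap Regret and Dynamic Regret}
With few actions there is little tension, since time selection functions give $\widetilde O(\sqrt{NT})$ swap regret on every interval \citep{BM07}. With many actions, we show that the two goals conflict. Call $[(i-1)n+1,in]$, $i\ge1$, the \emph{blocks} of length $n$. Let $\Track_B$ be the largest dynamic regret on $[T]$ against a sequence of actions that is constant on each block of length $B$.

\begin{thm}\label{thm:lower}
Let $N$ exceed an absolute constant, let $2\le B\le T\le N^{0.9}$ with $B$ a power of two, and put $\lambda=\lceil\log_2T\rceil$. There is a distribution over loss sequences, independent of the learner, with the following property. If a possibly randomized learner satisfies
\[
\text{(a)}\quad \E[\Track_B]\le\frac T8
\qquad\text{or}\qquad
\text{(b)}\quad \E\Big[\max_{\phi:\,c(\phi)\le 65\lambda T/B}R(\phi)\Big]\le\frac{T}{256\lambda},
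\]
then
\[
\E[\Swap]\ge\frac{T}{128F}=\Omega\left(T\min\Big\{1,\frac{\log\log N}{\log B}\Big\}\right),
\quad\text{where }F=\left\lceil\frac{\log_2B}{\lfloor\frac12\log_2\ln N\rfloor}\right\rceil .
\]
\end{thm}
Condition (a) asks only for a small constant regret per round, far less than an optimal rate. Taking $B$ polylogarithmic in $N$ rules out three natural goals.

\begin{cor}\label{cor:impossible}
Fix $\alpha>0$, let $N$ be sufficiently large, and let $(\ln N)^{2\alpha+4}\le T\le N^{0.9}$. Suppose an algorithm has one of the following guarantees on all loss sequences:
\begin{enumerate}
\item[(i)] $\SAReg(T,\tau)\le\sqrt{\tau}\,(\ln N)^\alpha$ for all $\tau$;
\item[(ii)] $\DReg(u)\le\sqrt{T(1+P(u))}\,(\ln N)^\alpha$ for all $u$;
\item[(iii)] $R(\phi)\le\sqrt{c(\phi)T}\,(\ln N)^\alpha$ for all $\phi$.
\end{enumerate}
Then its worst-case swap regret is $\Omega(T/(1+\alpha))$.
\end{cor}
For example, a strongly adaptive algorithm has linear swap regret even if TreeSwap is one of its experts. The most one can hope for is to keep (i)--(iii) above some time scale $B$. The next section does so with the smallest swap regret that Theorem~\ref{thm:lower} allows.

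\section{Our Methods}
Both methods consist of a chain of fast learners, which is responsible for the swap regret, and a slow top layer, which is responsible for the remaining guarantees. The top layer is a weighted average in the first method and a fixed point in the second. Both methods are deterministic, and their bounds hold for every loss sequence.

\begin{ass}\label{ass:1}
The losses lie in $[0,1]^N$, the horizon $T$ is known, and $N,T\ge3$. We write $L=\ln(NT)$, so that $L\ge2$.
\end{ass}
\begin{ass}\label{ass:2}
The time scale $B$ satisfies $16L\le B\le T$.
\end{ass}
The parameters are
\begin{equation}\label{eqn:param}
\bar\eta=\sqrt{\frac LB},\qquad
\cH=\Big\{2^{-i}\bar\eta: i=0,\ldots,\big\lceil\tfrac12\log_2T\big\rceil\Big\},\qquad
K=\max\Big\{1,\Big\lfloor\frac{\ln B}{9\ln L}\Big\rfloor\Big\}.
\end{equation}
Note that $\bar\eta\le1/4$, $|\cH|\le T$, and $\ln B/(18\ln L)\le K\le L$.

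Let $\cS$ be the set of $N\times N$ matrices whose columns lie in $\Delta_N$. For matrices we use the operator norm $\|A\|=\max_i\|Ae_i\|_1$, which equals one on $\cS$. The path-length of a sequence of matrices is defined as in (\ref{eqn:dynamic}) with this norm.

\subsection{The First Method}
\begin{algorithm}[t]
\caption{Persistent Weighting (PW)}\label{alg:pw}
\begin{algorithmic}[1]
\STATE {\bf Input:} a finite set $\cJ$ of experts, a positive prior $\pi$ on $\cJ$, step sizes $\eta_j\in(0,1/4]$
\STATE Set $W_1(j)=1$ for all $j\in\cJ$
\FOR{$t=1$ {\bf to} $T$}
\STATE Form the distribution $a_t(j)\propto\pi_j\eta_jW_t(j)$ on $\cJ$
\STATE Receive recommendations $y_t(j)\in\Delta_N$, which may depend on $a_t$
\STATE Output $\bar y_t=\sum_ja_t(j)y_t(j)$, observe $\ell_t$, and let $r_t(j)=\ip{\ell_t}{\bar y_t-y_t(j)}$
\STATE Update $W_{t+1}(j)=W_t(j)\exp\big(\eta_jr_t(j)-\eta_j^2\big)+2\eta_j$
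\ENDFOR
\end{algorithmic}
\end{algorithm}

Every layer uses the rule in Algorithm~\ref{alg:pw}, which is assembled from known parts. The tilting by step sizes in Step 4 follows \citet{GSE14} and \citet{KE15}. The additive term in Step 7 plays the role of fixed share \citep{HW98}. No expert is ever removed or restarted. We need two properties of PW: it has small dynamic regret, and its weights move slowly.

\begin{thm}\label{thm:pw}
Under Assumption~\ref{ass:1}, let $\cJ'\subseteq\cJ$ be a set of experts with a common step size $\eta$ and with $\ln(T/\pi_j)\le\Lambda$ for all $j\in\cJ'$. For any interval $I$ and any distributions $u_t$ on $\cJ'$, PW satisfies
\begin{equation}\label{eqn:pw:regret}
\sum_{t\in I}\sum_{j\in\cJ'}u_t(j)r_t(j)\le\eta|I|+\frac{\Lambda(1+P_I(u))}{\eta}.
\end{equation}
Moreover, in every round,
\begin{equation}\label{eqn:pw:stable}
\KL(a_t\,\|\,a_{t+1})\le9\sum_{j\in\cJ}a_t(j)\eta_j^2,\qquad \|a_{t+1}-a_t\|_1\le5\max_{j\in\cJ}\eta_j .
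\end{equation}
\end{thm}

The \emph{chain} consists of $K$ runs of PW. Run $k$ has experts $i\in[N]$ recommending $e_i$, the uniform prior, and the common step size $\gamma_k=L^{-2k}$. Denote its output by $x_t^k$. The output of the chain is
\begin{equation}\label{eqn:q}
q_t=\frac1K\sum_{k=1}^Kx_t^k .
\end{equation}
The uniform average over scales, and the cancellation between neighboring scales, come from \citet{DDFG24} and \citet{PR24}. Here their lazy, restarted learners are replaced by persistent runs, and run $k-1$ competes directly with the relabeled trajectory of run $k$.

\begin{thm}\label{thm:chain}
Under Assumptions~\ref{ass:1} and \ref{ass:2}, for any interval $I$ and any sequence of matrices $A_t\in\cS$, the chain satisfies
\[
\sum_{t\in I}\ip{\ell_t}{q_t-A_tq_t}\le\frac{7|I|+L^{2K}\big(1+P_I(A)\big)}{K}.
\]
\end{thm}

Suppose now that the learner plays $p_t=A_tq_t$, where $A_t$ moves slowly. Then $\phi p_t=(\phi A_t)q_t$ is a benchmark covered by Theorem~\ref{thm:chain}, for every $\phi$. So $p_t$ inherits the swap regret of $q_t$, provided that its loss is not much larger. Algorithm~\ref{alg:tc} meets both conditions. It treats the chain as one more action (Step 5), and it caps all step sizes of the top layer at $\bar\eta$ (Step 2).

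\begin{algorithm}[t]
\caption{Tracking over a Chain (TC)}\label{alg:tc}
\begin{algorithmic}[1]
\STATE Start the $K$ runs of the chain
\STATE Start a top run of PW on $\cJ=\{0,1,\ldots,N\}\times\cH$ with the uniform prior, where expert $(i,\eta)$ has step size $\eta$
\FOR{$t=1$ {\bf to} $T$}
\STATE Compute $q_t$ by (\ref{eqn:q})
\STATE Set $y_t(0,\eta)=q_t$ and $y_t(i,\eta)=e_i$ for $i\in[N]$ and $\eta\in\cH$
\STATE Play the output $p_t$ of the top run, and pass $\ell_t$ to all runs
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:tc}
Under Assumptions~\ref{ass:1} and \ref{ass:2}, for \emph{any} interval $I$ and \emph{any} comparator sequence $u$ with $P_I(u)\le P$, TC satisfies
\begin{equation}\label{eqn:tc:dyn}
\DReg_I(u)\le4\sqrt{L(1+P)\max\{|I|,(1+P)B\}} .
\end{equation}
For \emph{any} interval $I$ with $|I|\ge B$, it also satisfies
\begin{equation}\label{eqn:tc:swap}
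\Swap_I\le\frac{14|I|}{K}=O\left(\frac{|I|\log\log(NT)}{\log B}\right).
\end{equation}
Each round takes $O(N\log T)$ arithmetic operations.
\end{thm}
\textbf{Remark:} When $1+P\le|I|/B$, the bound (\ref{eqn:tc:dyn}) is $4\sqrt{|I|(1+P)\ln(NT)}$. For $T\le\operatorname{poly}(N)$ this is the minimax order, as one sees by concatenating copies of the static lower bound. With $B=T^{0.01}$, TC thus has optimal static regret, optimal regret on all intervals of length at least $T^{0.01}$, and optimal dynamic regret for all path-lengths up to order $T^{0.99}$. Its swap regret has the same order as that of TreeSwap.

\medskip\noindent
\textbf{Remark:} Suppose that all players of a game run TC with $B=T$ on their expected losses. The average of their product distributions is a $\delta$-coarse correlated equilibrium and an $\varepsilon$-correlated equilibrium once $T\ge\max\{16L/\delta^2,L^{252/\varepsilon}\}$. The accuracy $\delta$ enters only through the usual factor $1/\delta^2$.

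\subsection{The Second Method}
TC gives no better bound for internal regret than for swap regret. To obtain bounds that scale with $c(\phi)$, we let the experts of the top layer be maps and play a fixed point, following \citet{GGM08}. This raises a difficulty. The fixed point need not be related to $q_t$, and it can be very sensitive to the weights.

We address it by damping, as in PageRank \citep{BP98}, with a damping factor that is tied to each expert's step size. Expert $(\phi,\eta)$ recommends $(1-\eta)\phi p_t+\eta q_t$. This costs at most $\eta$ per round, which (\ref{eqn:pw:regret}) already pays. One further expert $\star$ recommends $q_t$. Formally, let $\cJ=([N]^{[N]}\times\cH)\cup\{\star\}$ and
\begin{equation}\label{eqn:experts}
(\phi_j,\eta_j,\theta_j,\pi_j)=
\begin{cases}
\big(\phi,\ \eta,\ \eta,\ \nu(\phi)/(2|\cH|)\big), & j=(\phi,\eta),\\
\big(\Id,\ \bar\eta,\ 1,\ 1/2\big), & j=\star .
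\end{cases}
\end{equation}
The distribution $\nu$ is a minor variant of the prior of \citet{HLLZ25}. To sample from it, choose $\psi$ uniformly among the identity and the $N$ constant maps. Then, independently for each $i$, let $\phi(i)=\psi(i)$ with probability $1-1/N$, and draw $\phi(i)$ uniformly from $[N]$ otherwise.

\begin{algorithm}[t]
\caption{Fixed point over a Chain (FC)}\label{alg:fc}
\begin{algorithmic}[1]
\STATE Start the $K$ runs of the chain, and a top run of PW with the experts in (\ref{eqn:experts})
\FOR{$t=1$ {\bf to} $T$}
\STATE Compute $q_t$ by (\ref{eqn:q}), and let $a_t$ be the weights of the top run
\STATE Compute $G_t=\sum_ja_t(j)(1-\theta_j)\phi_j$ and $\delta_t=\sum_ja_t(j)\theta_j$
\STATE Play $p_t=\delta_t(\Id-G_t)^{-1}q_t$
\STATE Set $y_t(j)=(1-\theta_j)\phi_jp_t+\theta_jq_t$, and pass $\ell_t$ to all runs
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:fc} gives the procedure. The matrix $G_t$ in Step 4 is nonnegative, and its columns sum to $1-\delta_t<1$. Hence
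\begin{equation}\label{eqn:A}
A_t:=\delta_t(\Id-G_t)^{-1}=\delta_t\sum_{n\ge0}G_t^n\in\cS ,
\end{equation}
and Step 5 produces a distribution. It satisfies $p_t=G_tp_t+\delta_tq_t=\sum_ja_t(j)y_t(j)$, so $p_t$ is the output of the top run for the recommendations in Step 6.

\begin{thm}\label{thm:fc}
Under Assumptions~\ref{ass:1} and \ref{ass:2}, for \emph{any} interval $I$ and \emph{any} map $\phi$, FC satisfies
\begin{equation}\label{eqn:fc:phi}
R_I(\phi)\le8\sqrt{L\,c(\phi)\max\{|I|,c(\phi)B\}} .
\end{equation}
It also satisfies (\ref{eqn:tc:dyn}) with $8$ in place of $4$, and (\ref{eqn:tc:swap}) for all $|I|\ge B$. Each round can be carried out with $O(N^3T\log T)$ arithmetic operations.
\end{thm}
\textbf{Remark:} The static regret and the internal regret of FC are $O(\sqrt{|I|\log(NT)})$ on every interval of length at least $B$. For $T\le\operatorname{poly}(N)$, the bound (\ref{eqn:fc:phi}) matches that of \citet{HLLZ25} for all $c(\phi)\le T/B$. Some restriction on $c(\phi)$ is necessary by Corollary~\ref{cor:impossible}.

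Together with Theorem~\ref{thm:lower}, the two methods determine the trade-off.

\begin{cor}\label{cor:tight}
Let $N$ exceed an absolute constant, and let $(\ln N)^6\le B\le T\le N^{0.9}$. Among all algorithms that guarantee (\ref{eqn:tc:dyn}), the smallest worst-case swap regret is $\Theta(T\log\log N/\log B)$. The same holds among all algorithms that guarantee (\ref{eqn:fc:phi}).
\end{cor}

\section{Analysis}
We prove the results in the order in which they were stated.

\subsection{Proof of Theorem~\ref{thm:lower}}
We work with the rewards $g_t(i)=1-\ell_t(i)$. As in the lower bound of \citet{DDFG24}, actions are attached to a tree of time intervals, and deeper actions earn more. We attach a whole family of actions to each node and thin it at random. A played action is then likely to disappear soon, in which case it can be profitably swapped for a deeper one. Conditions (a) and (b) force the learner to use the levels at scale $B$ and below, where the reward increments are large.

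\paragraph{Levels.} We generate $2^\lambda<2T$ rounds and use the first $T$. Let $M=2^{\lfloor\frac12\log_2\ln N\rfloor}\ge2$, $m=32\lambda$, $h_0=\lambda-\log_2B$, and $H=h_0+F$. Note that $1\le F\le\lambda$. Level $h\in\{0,\ldots,H\}$ has a block length $n_h$ and a reward $v_h$, given by
\[
(n_h,v_h)=
\begin{cases}
\big(2^{\lambda-h},\ \frac14+\frac{h}{4\lambda}\big), & h<h_0,\\[3pt]
\big(\max\{1,BM^{-(h-h_0)}\},\ \frac34+\frac{h-h_0}{4F}\big), & h_0\le h\le H .
\end{cases}
\]
All lengths are powers of two, with $n_0=2^\lambda$, $n_{h_0}=B$, $n_H=1$, and $2\le n_h/n_{h+1}\le M$. We call the levels $h<h_0$ \emph{coarse} and the levels $h_0\le h<H$ \emph{fine}. Coarse rewards are at most $1/2$, and
\begin{equation}\label{eqn:gap}
v_{h+1}-v_h-\frac1m\ \ge\
\begin{cases}
1/(8\lambda), & h\text{ coarse},\\
1/(8F), & h\text{ fine}.
\end{cases}
\end{equation}

\paragraph{Rewards.} For each level $h$, every block of length $n_h$ in $[2^\lambda]$ receives its own family of actions. The families are disjoint, and their random choices are independent.

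Let $D$ be a block of level $h<H$. Split it into consecutive blocks $D_1,\ldots,D_\rho$ of length $n_{h+1}$. Its family $S_1$ has $m^{\rho-1}$ actions. For $s<\rho$, let $S_{s+1}$ be a uniformly random subset of $S_s$ of size $|S_s|/m$. During $D_s$, the actions in $S_s$ are \emph{alive} and receive the reward $v_h$. The single action in $S_\rho$ is the \emph{survivor} of the family.

A block of level $H$ is one round. Its family has $m$ actions. One of them, chosen uniformly, is the survivor and receives $v_H=1$ in that round. We reserve the word alive for levels $h<H$. All rewards not specified so far are zero. At every level $h$, a survivor receives $v_h$ throughout its block.

There are fewer than $4T$ families, each of size at most $m^M$. Since $M\le\sqrt{\ln N}$ and $\lambda\le2\ln N$, we use at most $4N^{0.9}(64\ln N)^{\sqrt{\ln N}}\le N$ actions for large $N$. A coarse family has $m$ actions, so there are at most $2^{h_0}m\le64\lambda T/B$ coarse actions.

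\paragraph{The gain from swapping.} For an action $i$ of level $h<H$, let $D_s$ be the last sub-block in which $i$ is alive. Define $\sigma(i)$ as the survivor of the level-$(h+1)$ family of $D_s$. Let $\cF_t$ be generated by the learner's random bits, by $g_1,\ldots,g_{t-1}$, and by the set of actions alive in round $t$. Then $p_t$ is $\cF_t$-measurable.

If $i$ is not alive in round $t$, then $g_t(i)=0\le g_t(\sigma(i))$. Suppose that $i$ is alive and $t\in D_s$. The information in $\cF_t$ involves the family of $i$ only through $S_1,\ldots,S_s$. So, given $\cF_t$, the sub-block $D_s$ is the last one for $i$ with probability at least $1-1/m$, and in that event $g_t(\sigma(i))=v_{h+1}$. Therefore
\begin{equation}\label{eqn:gain}
\E\big[g_t(\sigma(i))-g_t(i)\,\big|\,\cF_t\big]\ge\Big(1-\frac1m\Big)v_{h+1}-v_h\ge v_{h+1}-v_h-\frac1m .
\end{equation}

Let $X$ and $Y$ be the expected total mass that $p_1,\ldots,p_T$ put on alive coarse actions and on alive fine actions, respectively. Consider the map that applies $\sigma$ to the coarse actions and fixes all others. Its complexity is at most $1+64\lambda T/B\le65\lambda T/B$. Consider also the analogous map for the fine actions. Both maps are random, which is allowed because the maxima below are taken after the losses are drawn. By (\ref{eqn:gap}) and (\ref{eqn:gain}),
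\begin{equation}\label{eqn:XY}
\E\Big[\max_{\phi:\,c(\phi)\le65\lambda T/B}R(\phi)\Big]\ge\frac{X}{8\lambda},\qquad \E[\Swap]\ge\frac{Y}{8F}.
\end{equation}

\paragraph{The mass on fine actions.} It remains to prove $Y\ge T/16$. Given $\cF_t$, every action that is not alive has expected reward at most $1/m\le1/32$.

Assume (a). The survivors of level $h_0$ form a comparator that is constant on blocks of length $B$ and earns $3T/4$. The learner's expected reward is at most $Y+(T-Y)/2$. Hence $T/2+Y/2\ge3T/4-T/8$, that is, $Y\ge T/4$.

Assume (b). Constant maps have complexity one, so the expected static regret is at most $T/8$. The survivor of level $0$ earns at least $T/4$, while the learner's expected reward is at most $X+Y+T/32$. Hence $X+Y\ge3T/32$. The first inequality in (\ref{eqn:XY}) gives $X\le T/32$, and so $Y\ge T/16$.

\subsection{Proof of Corollary~\ref{cor:impossible}}
Let $B$ be the largest power of two not exceeding $(\ln N)^{2\alpha+4}$. Then $\kappa:=(\ln N)^\alpha/\sqrt B\le\sqrt2/(\ln N)^2$ and $F=O(1+\alpha)$.

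Under (i), summing over at most $2T/B$ blocks gives $\Track_B\le2\kappa T$. Under (ii), the comparators in $\Track_B$ have $1+P(u)\le3T/B$, so $\Track_B\le\sqrt3\kappa T$. In both cases condition (a) holds for large $N$. Under (iii), the maximum in condition (b) is at most $\sqrt{65\lambda}\,\kappa T$. Since $\lambda\le2\ln N$, this is at most $T/(256\lambda)$ for large $N$. Theorem~\ref{thm:lower} now gives the claim.

\subsection{Proof of Theorem~\ref{thm:pw}}
By construction, $|r_t(j)|\le1$ and $\sum_j\pi_j\eta_jW_t(j)r_t(j)=0$. The inequality $e^{x-x^2}\le1+x$, valid for $x\ge-1/2$, gives
\begin{equation}\label{eqn:factor}
1-2\eta_j\le e^{-2\eta_j}\le\exp\big(\eta_jr_t(j)-\eta_j^2\big)\le1+\eta_jr_t(j).
\end{equation}
The lower bound implies $W_t(j)\ge1$ by induction. The upper bound implies
\[
\sum_j\pi_jW_{t+1}(j)\le\sum_j\pi_jW_t(j)+\frac12 ,
\]
so $\pi_jW_t(j)\le1+T/2\le T$ for $t\le T+1$.

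Let $z_t=(\ln W_t(j))_{j\in\cJ'}$. Its entries lie in $[0,\Lambda]$, and the update gives $\eta r_t(j)-\eta^2\le z_{t+1}(j)-z_t(j)$. For $I=[t_1,t_2]$, summation by parts yields
\[
\sum_{t\in I}\ip{u_t}{z_{t+1}-z_t}
=\ip{u_{t_2}}{z_{t_2+1}}-\ip{u_{t_1}}{z_{t_1}}+\sum_{t=t_1}^{t_2-1}\ip{u_t-u_{t+1}}{z_{t+1}}
\le\Lambda\big(1+P_I(u)\big).
\]
Dividing by $\eta$ proves (\ref{eqn:pw:regret}).

For stability, let $\xi_j=\ln(W_{t+1}(j)/W_t(j))$. By (\ref{eqn:factor}) and $W_t(j)\ge1$, the ratio lies between $e^{-2\eta_j}$ and $1+3\eta_j$. Thus $|\xi_j|\le3\eta_j\le1$. Since $a_{t+1}(j)\propto a_t(j)e^{\xi_j}$,
\[
\KL(a_t\,\|\,a_{t+1})=\ln\sum_ja_t(j)e^{\xi_j}-\sum_ja_t(j)\xi_j
\le\sum_ja_t(j)\big(e^{\xi_j}-1-\xi_j\big)\le\sum_ja_t(j)\xi_j^2 .
\]
This proves the first part of (\ref{eqn:pw:stable}). The second follows from Pinsker's inequality $\|a-a'\|_1\le\sqrt{2\KL(a\,\|\,a')}$ and $\sqrt{18}\le5$.

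\subsection{Proof of Theorem~\ref{thm:chain}}
Define
\[
U_k=\sum_{t\in I}\ip{\ell_t}{x_t^k},\qquad V_k=\sum_{t\in I}\ip{\ell_t}{A_tx_t^k}.
\]
Fix $k\ge2$ and consider the comparator $u_t=A_tx_t^k\in\Delta_N$. By (\ref{eqn:pw:stable}) for run $k$,
\[
\|u_{t+1}-u_t\|_1\le\|A_{t+1}-A_t\|+\|x_{t+1}^k-x_t^k\|_1\le\|A_{t+1}-A_t\|+5\gamma_k .
\]
We apply (\ref{eqn:pw:regret}) to run $k-1$, with this comparator and $\Lambda=L$, and get
\[
U_{k-1}-V_k\le\gamma_{k-1}|I|+\frac{L\big(1+P_I(A)+5\gamma_k|I|\big)}{\gamma_{k-1}}
=\Big(\gamma_{k-1}+\frac5L\Big)|I|+L^{2k-1}\big(1+P_I(A)\big).
\]
Because $L\ge2$ and $K\le L$, we have $\sum_k\gamma_k\le1/3$, $5(K-1)/L\le5$, and $\sum_{k=2}^KL^{2k-1}\le L^{2K}$. Also $U_K-V_1\le|I|$. Therefore
\[
K\sum_{t\in I}\ip{\ell_t}{q_t-A_tq_t}=(U_K-V_1)+\sum_{k=2}^K(U_{k-1}-V_k)\le7|I|+L^{2K}\big(1+P_I(A)\big).
\]

\subsection{Proof of Theorem~\ref{thm:tc}}
We use two lemmas, which are proved in the next two subsections. The first selects a step size.
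\begin{lemma}\label{lem:tune}
For any $C\ge1$ and any interval $I\subseteq[T]$,
\[
\min_{\eta\in\cH}\Big(\eta|I|+\frac{2LC}{\eta}\Big)\le4\sqrt{LC\max\{|I|,CB\}} .
\]
\end{lemma}
The second transfers the guarantee of the chain to the learner.
\begin{lemma}\label{lem:transfer}
Let $|I|\ge B$. Suppose that $p_t=A_tq_t$ with $A_t\in\cS$ and $\|A_{t+1}-A_t\|\le5\sqrt{\bar\eta}$ for all $t$, and that
\begin{equation}\label{eqn:to:chain}
\sum_{t\in I}\ip{\ell_t}{p_t-q_t}\le\bar\eta|I|+\frac{2L}{\bar\eta}.
\end{equation}
Then $\Swap_I\le14|I|/K$.
\end{lemma}

In the top run of TC, $\ln(T/\pi_j)=\ln(T(N+1)|\cH|)\le2L$ for all $j$. For each $\eta\in\cH$, inequality (\ref{eqn:pw:regret}) with $\cJ'=[N]\times\{\eta\}$ gives
\[
\DReg_I(u)\le\eta|I|+\frac{2L(1+P)}{\eta}.
\]
Lemma~\ref{lem:tune} with $C=1+P$ proves (\ref{eqn:tc:dyn}).

Next, (\ref{eqn:pw:regret}) with $\cJ'=\{(0,\bar\eta)\}$ gives (\ref{eqn:to:chain}). Moreover, $p_t=A_tq_t$ for
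\[
A_t=\sum_{\eta\in\cH}\Big(a_t(0,\eta)\,\Id+\sum_{i=1}^Na_t(i,\eta)\,e_i\mathbf 1^\top\Big).
\]
This is the $a_t$-average of fixed matrices in $\cS$. Hence $\|A_{t+1}-A_t\|\le\|a_{t+1}-a_t\|_1\le5\bar\eta\le5\sqrt{\bar\eta}$, and Lemma~\ref{lem:transfer} proves (\ref{eqn:tc:swap}).

Finally, all runs together maintain $NK+(N+1)|\cH|=O(N\log T)$ weights. Each takes a constant number of operations per round.

\subsection{Proof of Lemma~\ref{lem:tune}}
Let $\eta^*=\sqrt{2LC/|I|}$, so that $\eta^*\ge1/\sqrt T\ge\min\cH$. If $\eta^*\le\bar\eta$, some $\eta\in\cH$ lies in $[\eta^*/2,\eta^*]$, and its value is
\[
\sqrt{2LC|I|}\Big(\frac{\eta}{\eta^*}+\frac{\eta^*}{\eta}\Big)\le\frac52\sqrt{2LC|I|}\le4\sqrt{LC|I|}.
\]
Otherwise $\bar\eta|I|\le2LC/\bar\eta$, and the value at $\bar\eta$ is at most $4LC/\bar\eta=4C\sqrt{LB}$.

\subsection{Proof of Lemma~\ref{lem:transfer}}
The claim is trivial if $K=1$. Otherwise $L^{9K}\le B$ by (\ref{eqn:param}), and so
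\[
\bar\eta^2=\frac LB\le L^{-8K},\qquad L^{2K}\le B\le|I| .
\]
For any map $\phi$, we split the regret as
\[
R_I(\phi)=\sum_{t\in I}\ip{\ell_t}{p_t-q_t}+\sum_{t\in I}\ip{\ell_t}{q_t-\phi A_tq_t}.
\]
Since $L/\bar\eta=\bar\eta B\le\bar\eta|I|$, the first sum is at most $3\bar\eta|I|\le3\cdot16^{-K}|I|\le|I|/K$. The matrices $\phi A_t$ belong to $\cS$, and their path-length on $I$ is at most $5\sqrt{\bar\eta}\,|I|\le5L^{-2K}|I|$. By Theorem~\ref{thm:chain}, the second sum is at most $(7+1+5)|I|/K$. Adding the two bounds proves the lemma.

\subsection{Proof of Theorem~\ref{thm:fc}}
We begin with the prior. Let $\psi$ attain the minimum in the definition of $c(\phi)$. Given $\psi$, each coordinate where $\phi$ agrees with $\psi$ has probability at least $1-1/N$, and each other coordinate has probability $N^{-2}$. As $(1-1/N)^N\ge1/4$,
\[
\nu(\phi)\ge\frac{N^{-2(c(\phi)-1)}}{4(N+1)} .
\]
Using $8(N+1)\le N^4$ and $|\cH|\le T$, we obtain for $j=(\phi,\eta)$
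\[
\ln\frac{T}{\pi_j}\le\ln(N^4T^2)+2(c(\phi)-1)\ln N\le4Lc(\phi).
\]

The damping changes the instantaneous regret by at most $\eta$:
\begin{equation}\label{eqn:damp}
\ip{\ell_t}{p_t-\phi p_t}=r_t(\phi,\eta)+\eta\ip{\ell_t}{q_t-\phi p_t}\le r_t(\phi,\eta)+\eta .
\end{equation}
Thus (\ref{eqn:pw:regret}) with $\cJ'=\{(\phi,\eta)\}$ gives $R_I(\phi)\le2\eta|I|+4Lc(\phi)/\eta$ for every $\eta\in\cH$. Lemma~\ref{lem:tune} with $C=c(\phi)$ proves (\ref{eqn:fc:phi}).

For the dynamic regret, let $\cJ'$ consist of the $N$ constant maps with step size $\eta$. They have complexity one, so (\ref{eqn:pw:regret}) and (\ref{eqn:damp}) give $\DReg_I(u)\le2\eta|I|+4L(1+P)/\eta$. Lemma~\ref{lem:tune} applies again.

For the swap regret, (\ref{eqn:pw:regret}) with $\cJ'=\{\star\}$ gives (\ref{eqn:to:chain}), because $\ln(2T)\le2L$. The remaining hypothesis of Lemma~\ref{lem:transfer} is supplied by the following lemma, and (\ref{eqn:tc:swap}) follows.
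\begin{lemma}\label{lem:fixed}
The matrices in (\ref{eqn:A}) satisfy $\|A_{t+1}-A_t\|\le5\sqrt{\bar\eta}$.
\end{lemma}

It remains to compute $G_t$ and $\delta_t$ without enumerating all maps. We exploit the product form of the prior, as \citet{HLLZ25} do. Unrolling the update of PW gives
\[
W_t(\phi,\eta)=\sum_{s=1}^t\beta_s\exp\Big(\sum_{\tau=s}^{t-1}\big(\eta r_\tau(\phi,\eta)-\eta^2\big)\Big),\qquad\beta_1=1,\quad\beta_s=2\eta\ \ (s\ge2).
\]
The quantity $r_\tau(\phi,\eta)$ depends on $\phi$ only through the term $-(1-\eta)\sum_ip_\tau(i)\ell_\tau(\phi(i))$. Also, $\nu$ is a mixture of $N+1$ product distributions. Hence, for each $\eta$, the function $\phi\mapsto\nu(\phi)W_t(\phi,\eta)$ is a positive combination of $(N+1)t$ functions of the form $\prod_iw(i,\phi(i))$. Each table $w$ is obtained from running sums in $O(N^2)$ operations. Such a function has total mass $\prod_i\sum_{i'}w(i,i')$. After normalization, its mean matrix has $i$-th column $w(i,\cdot)/\sum_{i'}w(i,i')$. So $G_t$ and $\delta_t$ take $O(N^3t|\cH|)$ operations, and the linear system in Step 5 takes $O(N^3)$.

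\subsection{Proof of Lemma~\ref{lem:fixed}}
A direct perturbation bound for the inverse gives an estimate of order $\|a_{t+1}-a_t\|_1/\delta_t$, which need not be small. We instead write $A_t$ as an average over random words and compare their laws in relative entropy.

Draw $j_1,j_2,\ldots$ independently from $a_t$, and after drawing $j_s$ stop with probability $\theta_{j_s}$. Let $\omega=(j_1,\ldots,j_n)$ be the word obtained, including the last draw. Its length $n$ is geometric with mean $1/\delta_t$, and its law is
\[
Q_t(\omega)=\theta_{j_n}\prod_{s<n}(1-\theta_{j_s})\prod_{s\le n}a_t(j_s).
\]
Let $\phi_\omega=\phi_{j_1}\cdots\phi_{j_{n-1}}\in\cS$, where the empty product is $\Id$. The sum of $Q_t(\omega)\phi_\omega$ over the words of length $n$ equals $\delta_tG_t^{n-1}$. Hence $A_t=\sum_\omega Q_t(\omega)\phi_\omega$. The matrices $\phi_\omega$ do not depend on $t$, so Pinsker's inequality gives
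\[
\|A_{t+1}-A_t\|\le\sum_\omega|Q_{t+1}(\omega)-Q_t(\omega)|\le\sqrt{2\KL(Q_t\,\|\,Q_{t+1})}.
\]

The two laws have the same support, and the factors involving $\theta$ cancel in their ratio. The event $\{n\ge s\}$ is independent of $j_s$, and the summands below are bounded because $\cJ$ is finite. Therefore
\[
\KL(Q_t\,\|\,Q_{t+1})=\E\sum_{s=1}^n\ln\frac{a_t(j_s)}{a_{t+1}(j_s)}
=\sum_{s\ge1}\Pr(n\ge s)\,\KL(a_t\,\|\,a_{t+1})=\frac{\KL(a_t\,\|\,a_{t+1})}{\delta_t}.
\]
By (\ref{eqn:experts}), every expert has $\eta_j^2\le\bar\eta\,\theta_j$. So (\ref{eqn:pw:stable}) gives $\KL(a_t\,\|\,a_{t+1})\le9\bar\eta\,\delta_t$. We conclude that $\|A_{t+1}-A_t\|\le\sqrt{18\bar\eta}\le5\sqrt{\bar\eta}$.

\subsection{Proof of Corollary~\ref{cor:tight}}
Here $L\le2\ln N$ and $\lambda\le2\ln N$, so Assumption~\ref{ass:2} holds for large $N$. The upper bounds follow from Theorems~\ref{thm:tc} and \ref{thm:fc}.

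For the lower bounds, we apply Theorem~\ref{thm:lower} with the power of two $B'\in(B/2,B]$. Note that $\sqrt{L/B}\le\sqrt2(\ln N)^{-5/2}$. The comparators in $\Track_{B'}$ have $1+P(u)\le6T/B$. So (\ref{eqn:tc:dyn}) gives $\Track_{B'}\le24T\sqrt{L/B}$, and condition (a) holds for large $N$. The maps in condition (b) have $c(\phi)\le130\lambda T/B$. So (\ref{eqn:fc:phi}) gives $R(\phi)\le1040\lambda T\sqrt{L/B}=O(T(\ln N)^{-3/2})$, and condition (b) holds for large $N$. In both cases the worst-case swap regret is at least $T/(128F)$ with $F=O(\log B/\log\log N)$.

\section{Conclusion and Future Work}
We have determined, up to constant factors, what a learner with many actions pays in swap regret for tracking a changing environment. Adapting on all time scales above $B$ costs $\Theta(T\log\log N/\log B)$. A polynomial time scale therefore preserves the rate of TreeSwap, while full strong adaptivity forces linear swap regret. The algorithms keep one persistent run per scale and use the dynamic regret of each run against the relabeled trajectory of a slower one.

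Several questions remain. Our lower bound assumes $T\le N^{0.9}$, and the trade-off for longer horizons is not determined here. The constants in our upper and lower bounds are far apart, and the second method is much slower than the first. Finally, our results concern finitely many actions and the swap regret of mixed strategies. It would be interesting to know whether optimal static regret and sublinear swap regret can be combined, without any dependence on the dimension, for general convex losses.

\end{document}
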